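# One-Bit Federated Learning for Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a model-free algorithm, BitFedLQR, with which $M$ agents learn a common linear quadratic regulator (LQR) gain with $d$ entries while each uploads one bit per round. With high probability every iterate stabilizes every agent, for any fleet size, any heterogeneity and an infinite horizon. Under a Polyak–Łojasiewicz (PL) condition, which holds for similar agents, the average cost converges linearly to its exact minimum. The contraction per update is the one that Rostami, Talebi and Kia proved for $M\gtrsim d\log d$ identical agents sending real numbers. For fixed conditioning and gradient heterogeneity $\zeta$, accuracy $\varepsilon$ takes $O\big((1+d/M)\log(1/\varepsilon)+d\log(1+\zeta^2/(M\varepsilon))\big)$ rounds, provided $\log\log(1/\varepsilon)=O(d)$. A lower bound on explicit LQR fleets shows that no interactive protocol improves this order.

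## I. Introduction

Policy gradient methods solve the LQR problem from trajectory data, even though the cost is nonconvex [2], [3]. A fleet of similar systems can share the required experiments by averaging gradient estimates at a server, as in FedLQR [4]. Each update then costs every agent an upload of $d=n_un_x$ numbers.

Rostami, Talebi and Kia [1] reduce this upload to one random projection. Their algorithm, ScalarFedLQR, is stabilizing over $T$ rounds with probability $1-\delta$. When the total relative gradient error is at most $\beta$, it contracts the optimality gap by
$$\rho=1-\frac{\mu(1-\beta)^2}{L(1+\beta)^2},\tag{1}$$
where $L$ and $\mu$ are the smoothness and PL constants. The theorem needs identical agents and $M\gtrsim d\log(2dT/\delta)$. Heterogeneous agents are left to future work.

Later results cover parts of that case. The same authors [5] treat heterogeneous agents with several scalars per update and obtain convergence to a neighborhood whose radius depends on the heterogeneity. Lee and Matni [6] reach the exact optimum, but with $d$-dimensional messages. Quantized policy gradient for a single agent is studied in [8].

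For globally smooth objectives, where stability is not an issue, compressed methods such as DIANA [9], MARINA [10], [11] and CORE [12] converge exactly. Their bounds contain a per-agent term of order at least $d\log(1/\varepsilon)$, however large the fleet. They therefore lose the main attraction of [1], which is that a large fleet offsets a large dimension.

We propose BitFedLQR, which keeps this benefit for as long as any protocol can. Agents send randomized signs of projections, after subtracting private correction vectors whose average stays near zero. The server learns the individual corrections only to a precision $\sqrt M$ times coarser than the current gradient scale.

**Theorem** (Informal). *For every $M\ge1$ and heterogeneous agents, with probability $1-\delta$ all iterates of BitFedLQR are stabilizing. Under the PL condition, each update contracts the gap by the factor (1). For fixed conditioning, accuracy $\varepsilon$ is reached within*
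$$O\Big(\big(1+\tfrac{\bar d}{M}\big)\log\tfrac1\varepsilon+\bar d\,\log\big(1+\tfrac{\zeta^2}{M\varepsilon}\big)\Big),\qquad \bar d=d+\log\tfrac{\log(1/\varepsilon)}{\delta},$$
*one-bit rounds. With $d$ in place of $\bar d$, this many rounds are necessary in the worst case.*

The scaling law of [1] thus extends to heterogeneous fleets down to accuracy $\varepsilon\approx\zeta^2$. Between $\zeta^2$ and $\zeta^2/M$, heterogeneity adds about $d\zeta^2/(M\varepsilon)$ rounds, a cost that still falls linearly with fleet size. Below $\zeta^2/M$, each further halving of the error costs every agent order $d$ bits.

§II states the problem and §III the algorithm. §IV proves stability and convergence, §V gives the lower bound, and §VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Objective

Agent $n\in\{1,\dots,M\}$ has unknown dynamics $x_{s+1}=A^{(n)}x_s+B^{(n)}u_s$, with $\Sigma_0=\mathbb E[x_0x_0^\top]\succ0$. For $Q,R\succ0$ and the feedback $u_s=-Kx_s$, let
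$$J^{(n)}(K)=\mathbb E\sum_{s\ge0}\big(x_s^\top Qx_s+u_s^\top Ru_s\big),\qquad J=\frac1M\sum_nJ^{(n)}.$$
We identify gains with vectors in $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for gains and gradients, and spectral for Hessians.

Let $\mathcal S$ be the set of gains that stabilize all agents. We are given $K_0\in\mathcal S$ and fix $c\ge J(K_0)$. Each cost is analytic and coercive on its stabilizing set [3], so $\mathcal S_c=\{K\in\mathcal S:J(K)\le c\}$ is compact. Hence there are $0\le\lambda\le L$ such that, on $\mathcal S_c$,
$$\|\nabla^2J\|\le L,\qquad \max_n\|\nabla^2J^{(n)}-\nabla^2J\|\le\lambda .$$
Let $J^\star=\min J$, and let $\zeta$ bound $\max_n\|\nabla J^{(n)}(K^\star)\|$ over all minimizers $K^\star$ of $J$. For identical agents we can take $\zeta=\lambda=0$.

At the $t$-th gain $K_t$, agent $n$ computes a gradient estimate $\tilde g_{t,n}$ from rollouts. Put $\tilde g_t=\frac1M\sum_n\tilde g_{t,n}$ and $g_t=\nabla J(K_t)$.

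**Assumption 1** (Oracle accuracy). There is $\omega\in[0,1)$ such that $\|\tilde g_t-g_t\|\le\omega\|g_t\|$ whenever $K_t\in\mathcal S_c$.

This is the error condition of [1, Theorem 1] with the projection term deleted. The errors may be biased and may depend on the past. If the oracle conditions of this paper hold only on some event and up to some time, the conclusions hold on that event up to that time.

In one *round*, the server broadcasts a message and may request gradient estimates at one gain. Each agent then returns one bit. As in [1], the downlink is not charged and fresh shared randomness is available. The objective is to reach $J(K)-J^\star\le\varepsilon$ in few rounds without leaving $\mathcal S$.

## III. BitFedLQR Algorithm

The algorithm uses two routines.

**Mean$((w_n);\tau)$** estimates the average of vectors $w_n$ held by the agents.

1. Using $j+1$ yes/no rounds, find the least $j\ge0$ with $\max_n\|w_n\|\le s:=2^j\sqrt M\,\tau$.
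2. In each of $7\cdot4^j$ further rounds, agent $n$ takes its own fresh direction $v\sim\mathcal N(0,I_d)$, shared with the server. It sends $\sigma=\operatorname{sign}(v^\top w_n)$ with probability $(1+\|w_n\|/s)/2$, and the opposite sign otherwise. Here $\operatorname{sign}(0)=1$.
3. Return the average of all the vectors $s\sqrt{\pi/2}\,\sigma v$.

**Refresh$(a)$** updates a coarse copy $H_n$, known to agent $n$ and the server, of the agent's private vector $h_n$.

1. Using $j+1$ yes/no rounds, find the least $j\ge0$ with $\max_n\|h_n-H_n\|\le2^j\sqrt M\,a$.
2. For $s=2^j\sqrt Ma,\ 2^{j-1}\sqrt Ma,\dots,2\sqrt Ma$, each agent rounds $h_n-H_n$ to the grid $(s/\sqrt d)\mathbb Z^d$ and sends the result bit by bit. Both sides add it to $H_n$. There is no such pass if $j=0$.

> **Algorithm 1** (BitFedLQR)
>
> **Input:** $K_0$, $a_0>0$, $\beta\in(\omega,1)$, $\delta\in(0,1)$, $\alpha\in[0,1]$, and an integer $N\ge1$.
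>
> Set $\eta=\frac{1-\beta}{L(1+\beta)^2}$, $\gamma=\frac{\beta-\omega}4$, $t=b=0$ and $H_n=0$.
>
> **For** each epoch $k=0,1,\dots$, set $a=a_k=2^{-k}a_0$ and reset $h_n\leftarrow\tilde g_{t,n}$. Then, **for** $i=0,1,\dots$:
>
> 1. **Recenter**, if $N$ divides $i$. Set $b\leftarrow b+1$, $d_b=d+\log(4Nb^2/\delta)$ and $\tau=\gamma a/\sqrt{8d_b}$. Run Refresh$(a)$. Compute $\hat h=\frac1M\sum_nH_n+\text{Mean}((h_n-H_n);\tau)$ and set $h_n\leftarrow h_n-\hat h$.
> 2. **Query.** Compute $\hat g=\text{Mean}\big((\tilde g_{t,n}-h_n);\ \tau/\sqrt{1+\alpha^2N}\big)$. If $\|\hat g\|\le a$, end the epoch.
> 3. **Update.** Set $h_n\leftarrow h_n+\alpha(\tilde g_{t,n}-h_n-\hat g)$, $K_{t+1}=K_t-\eta\hat g$ and $t\leftarrow t+1$.

The steps from one recentering to the next form a *block*. Each agent computes only one gradient estimate per gain, so sending bits over several rounds requires no extra rollouts.

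Several ingredients are borrowed. Seeded projections come from [1], and the randomized sign is a Gaussian form of the hemisphere sampling in [16]. Rounding a vector with $O(d)$ bits follows [17], and shrinking the quantization range follows [8], [13]. The $h_n$ are control variates in the sense of [9], [18]. Their moving average and periodic correction resemble [21] and [10]. The new element is the combination of private control variates with public copies at the coarse precision $\sqrt Ma$. No copy is transmitted until the corrections exceed that precision.

## IV. Stability Analysis and Convergence of BitFedLQR

In this section and its proofs, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\omega$ and $\beta$. Write $\bar h=\frac1M\sum_nh_n$ and $\varphi(x)=\log(1+x^2)$. The first lemma is essentially [1, Lemma 1].

**Lemma 1** (One-step descent). *Let $K\in\mathcal S_c$ and $g=\nabla J(K)$. If $\langle g,\hat g\rangle>\frac{L\eta}2\|\hat g\|^2$, then the segment from $K$ to $K-\eta\hat g$ lies in $\mathcal S_c$ and the cost decreases. This holds in particular if $g\ne0$ and $\|\hat g-g\|\le\beta\|g\|$, in which case*
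$$J(K-\eta\hat g)\le J(K)-\frac{(1-\beta)^2}{2L(1+\beta)^2}\|g\|^2.\tag{2}$$

**Lemma 2** (The two routines).

*(a) Mean$((w_n);\tau)$ uses at most $8+32\max_n\|w_n\|^2/(M\tau^2)$ rounds. Given the past, its error $\xi$ satisfies $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\tau^2\|u\|^2/2}$ for all $u$.*

*(b) Let $r=\max_n\|h_n-H_n\|$ just before a recentering. After Refresh, this maximum is at most $\min\{r,\sqrt Ma\}$. The whole recentering uses $O\big(1+d_b\,\varphi(r/(\sqrt Ma))\big)$ rounds.*

The size of the inputs therefore affects only the duration of Mean, and not its error bound. This gives a guarantee that needs no assumption on the agents.

**Lemma 3** (Uniform error bound). *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, at every query,*
$$\|\bar h\|\le\gamma a\qquad\text{and}\qquad\|\hat g-\tilde g_t\|\le\gamma a.$$

**Theorem 1** (Stability of BitFedLQR). *Let Assumption 1 hold, with any $M\ge1$ and any heterogeneity. On $\mathcal E$, every update satisfies $\|\hat g-g_t\|\le\beta\|g_t\|$ and (2), and every iterate lies in $\mathcal S_c$. Moreover, every epoch ends, and epoch $k$ ends at a gain with*
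$$\|\nabla J\|\le 2a_k/(1-\omega).\tag{3}$$

*Proof.* Suppose $K_t\in\mathcal S_c$ and an update is made. Then $a<\|\hat g\|\le(1+\omega)\|g_t\|+\gamma a$. Since $\gamma<1/4$,
$$\|g_t\|\ge a/4.\tag{4}$$
Hence $\|\hat g-g_t\|\le\omega\|g_t\|+\gamma a\le\beta\|g_t\|$. Lemma 1 gives (2) and $K_{t+1}\in\mathcal S_c$, and induction covers all $t$.

By (2) and (4), each update in an epoch lowers $J\ge0$ by at least a fixed amount, so the epoch ends. At its last query, $(1-\omega)\|g_t\|\le\|\tilde g_t\|\le(1+\gamma)a$, which gives (3). ∎

One additional real scalar per update removes the failure probability from the stability guarantee.

**Corollary 1** (Stability for every seed). *Let $\beta\le1/4$, and suppose the server knows $e_t$ with $\|\tilde g_t-g_t\|\le e_t\le\omega\|g_t\|$. Before each update, let agent $n$ also send $\langle\hat g,\tilde g_{t,n}\rangle$. Let the server stop unless*
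$$\langle\hat g,\tilde g_t\rangle-e_t\|\hat g\|>\tfrac12\|\hat g\|^2 .$$
*Then all iterates lie in $\mathcal S_c$ for every realization of the algorithm's randomness, and on $\mathcal E$ the server never stops.*

*Proof.* A passed test gives $\langle\hat g,g_t\rangle>\frac12\|\hat g\|^2$. Since $L\eta\le1$, Lemma 1 applies. On $\mathcal E$ we have $\langle\hat g,\tilde g_t\rangle\ge\frac{15}{16}\|\hat g\|^2$ and $e_t\le\frac\beta{1-\beta}\|\hat g\|\le\frac13\|\hat g\|$, so the test is passed. ∎

### A. Linear convergence under a PL condition

Let $D_n=\nabla J^{(n)}-\nabla J$.

**Assumption 2** (PL condition and error dispersion).

(a) For some $\mu\in(0,L]$, we have $\|\nabla J\|^2\ge2\mu(J-J^\star)$ on $\mathcal S_c$.

(b) For some $\nu\ge0$, we have $\max_n\|\tilde g_{t,n}-\tilde g_t-D_n(K_t)\|\le\nu\|g_t\|$ whenever $K_t\in\mathcal S_c$.

Part (b) restricts only the estimation errors, not the differences between the true gradients. Part (a) is known under small heterogeneity [6], [7]. Because we track the dependence on $M$, we record a version whose constants are independent of $M$.

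**Lemma 4** (Similar agents). *Fix $Q,R,\Sigma_0$, a nominal pair $(A,B)$ stabilized by $K_0$, and $c$ larger than the nominal cost of $K_0$. There are $\bar\epsilon,L,\mu,C_0>0$, independent of $M$, with the following property. If $\|A^{(n)}-A\|_2+\|B^{(n)}-B\|_2\le\epsilon\le\bar\epsilon$ for all $n$, then $K_0\in\mathcal S_c$, the Hessian bound and Assumption 2(a) hold with $L$ and $\mu$, and one can take $\zeta,\lambda\le C_0\epsilon$.*

Define
$$\kappa=\frac L\mu,\qquad\theta=\frac{\lambda}{\mu\sqrt M},\qquad X=\frac{(1+\nu)^2\kappa}{M}+\min\{\theta,\theta^2\},\qquad z_k=\frac{\zeta}{\sqrt M\,a_k},$$
and run Algorithm 1 with
$$a_0\ge\|g_0\|,\qquad\alpha=\frac{\lambda}{L(1+\nu)},\qquad N=\Big\lceil\frac{\kappa}{\max\{1,\theta\}}\Big\rceil.\tag{5}$$
These choices do not use $\zeta$ or the target accuracy.

**Lemma 5** (Length of an epoch). *Under Assumptions 1–2 and (5), on $\mathcal E$, epoch $k$ has $O(\kappa)$ blocks. If $d_b\le d'$ for these blocks, the epoch lasts*
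$$O\big(\kappa+d'X+d'\min\{1,z_k^2\}\big)$$
*rounds, plus $O(d'\varphi(z_0))$ rounds if $k=0$.*

**Theorem 2** (Linear convergence). *Under Assumptions 1–2 and (5), the following hold with probability at least $1-\delta$. With $\rho$ as in (1), every iterate satisfies*
$$J(K_t)-J^\star\le\rho^t\big(J(K_0)-J^\star\big).$$
*For every $0<\varepsilon\le a_0^2/\mu$, the gap is at most $\varepsilon$ after*
$$O\Big(\big(\kappa+\bar dX\big)\,\ell+\bar d\,\log\Big(1+\frac{\zeta^2}{\mu M\varepsilon}\Big)\Big)\tag{6}$$
*one-bit rounds, where $\ell=\log\big(2+a_0^2/(\mu\varepsilon)\big)$ and $\bar d=d+\log(\kappa\ell/\delta)$.*

*Proof.* Work on $\mathcal E$. The first claim follows from (2) and the PL condition.

Let $k_*$ be the least $k$ with $2a_k^2/((1-\omega)^2\mu)\le\varepsilon$. By (3) and the PL condition, the gap is at most $\varepsilon$ from the end of epoch $k_*$ onward. Also $k_*+1\lesssim\ell$ and $a_{k_*}^2\gtrsim\mu\varepsilon$. Until then there are $O(\kappa\ell)$ blocks, so $d_b\lesssim\bar d$. By Lemma 5, the number of rounds is at most a constant times
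$$(\kappa+\bar dX)\ell+\bar d\Big(\varphi(z_0)+\sum_{k\le k_*}\min\{1,z_k^2\}\Big).$$
Since $z_k=2^kz_0$, the sum is at most $\frac43z_{k_*}^2$ if $z_{k_*}\le1$, and at most $3+\log_2z_{k_*}$ otherwise. In both cases the bracket is $O(\varphi(z_{k_*}))$. Finally, $z_{k_*}^2\lesssim\zeta^2/(\mu M\varepsilon)$. ∎

For identical agents and $\nu=O(1)$, the bound (6) is $O(\kappa(1+\bar d/M)\ell)$. It holds for every $M$, and it is dimension-free once $M\gtrsim d+\log(\kappa\ell/\delta)$. The requirement in [1] is a product of $d$ and a logarithm, and no guarantee is given below it.

For heterogeneous agents, the closest general bound is that of MARINA with permutation compressors [11]. It assumes exact gradients and global smoothness, and uses a mean-square version of $\lambda$. In our notation it gives order $(\kappa+\kappa d/M+d\theta+d)\log(1/\varepsilon)$ real numbers per agent. Bound (6) counts bits, replaces $\theta$ by $\min\{\theta,\theta^2\}$, and replaces $d\log(1/\varepsilon)$ by a term that vanishes as $M\to\infty$.

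## V. A Matching Lower Bound

*1) System construction.* Let $n_x\ge2n_u$, $Q=\Sigma_0=I$, $R=I$, $K_0=0$, $c=J(0)$, and
$$A^{(n)}=\begin{pmatrix}0&0\\\Theta_n&0\end{pmatrix},\qquad B^{(n)}=\begin{pmatrix}0\\I_{n_u}\end{pmatrix}.$$
The matrix $\Theta_n$ has $p=n_u(n_x-n_u)\ge d/2$ entries. Let $\bar\Theta$ be the average of the $\Theta_n$. Let $\mathcal F(\zeta)$ be the family of fleets with $\|\Theta_n\|\le\frac1{12}$ and $\|\Theta_n-\bar\Theta\|\le\zeta/2$ in Frobenius norm. Partition gains as $K=[U,\ V]$ with $V$ square.

**Lemma 6.** *For a fleet in $\mathcal F(\zeta)$, the minimizer is $K^\star=[\bar\Theta/2,\ 0]$, we have $\|\nabla J^{(n)}(K^\star)\|\le\zeta$, and*
$$J(K)-J^\star\ge2\|K-K^\star\|^2\quad\text{on }\mathcal S.\tag{7}$$
*The ball $\mathcal B=\{\|K\|\le\frac1{12}\}$ contains $\mathcal S_c$. On $\mathcal B$, we have $3I\preceq\nabla^2J^{(n)}\preceq5I$, and $\nabla J^{(n)}(K)$ is $3$-Lipschitz in $\Theta_n$.*

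Theorem 2 thus applies with $\mu=3$, $L=5$, $\lambda=2$ and $a_0=1$ in every dimension.

*2) Result.*

**Theorem 3** (Optimality). *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $M\ge1$, $0\le\zeta\le\frac13$, $0<\varepsilon\le\varepsilon_0$ and $\omega\in(0,1)$. Suppose a randomized $T$-round protocol returns an $\varepsilon$-optimal gain with probability at least $\frac12$, for every fleet in $\mathcal F(\zeta)$ and every oracle satisfying Assumptions 1 and 2(b) with $\nu=0$. Then*
$$T\ge c_\omega\Big[\Big(1+\frac dM\Big)\log\frac1\varepsilon+d\log\Big(1+\frac{\zeta^2}{M\varepsilon}\Big)\Big],$$
*where $c_\omega>0$ depends only on $\omega$. The two terms containing $d$ are necessary even if each agent knows its own model.*

For constant $\delta$, this matches (6) whenever $\log\log(1/\varepsilon)=O(d)$. A message of $w$ bits can be sent in $w$ rounds. Hence no method with messages of fixed word length has a dimension-free linear rate down to the exact optimum of a heterogeneous fleet.

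The proof reduces LQR to mean estimation, in the tradition of the communication lower bounds in [13]–[15]. In particular, Korhonen and Alistarh [14] prove a per-agent bound of order $d\log(1/\varepsilon)$ for quadratics at high accuracy. We use the following inequality of Bobkov and Chistyakov [20, Theorem 1]. If $Z_1,\dots,Z_m$ are independent in $\mathbb R^p$ and $\mathsf M(\cdot)$ denotes the essential supremum of the density, then
$$\mathsf M(Z_1+\dots+Z_m)^{-2/p}\ge e^{-1}\sum_i\mathsf M(Z_i)^{-2/p}.\tag{8}$$

*Proof.* **The terms containing $d$.** Fix an integer $q\in[1,M]$ and form $m=\lfloor M/q\rfloor\ge M/(2q)$ groups of $q$ agents. Give all agents of group $i$ the matrix $Z_i$, where the $Z_i$ are independent and uniform on the ball of radius $r$ in $\mathbb R^p$. Give any remaining agents the zero matrix. The fleet belongs to $\mathcal F(\zeta)$ if $r=\zeta/4$, and also if $q=M$ and $r=\frac1{12}$.

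Use exact gradients, tell each agent its matrix, and fix the protocol's random coins. The bits of the ungrouped agents are determined by earlier messages, so there are at most $2^{mqT}$ transcripts.

Each bit depends only on the sender's matrix and earlier messages. The inputs that produce a transcript $\Pi$ therefore form a product set. Let $\pi_1,\dots,\pi_m$ be the relative volumes of its factors, so that $\mathbb P(\Pi)=\prod_i\pi_i$. Given a transcript of positive probability, the $Z_i$ are independent with $\mathsf M(Z_i)=1/(\pi_i\mathsf v r^p)$, where $\mathsf v$ is the volume of the unit ball. By (8) and the AM–GM inequality, the conditional density of $\sum_iZ_i$ is at most
$$\frac{(e/m)^{p/2}}{\mathsf v\,r^p\,\mathbb P(\Pi)^{1/m}}.$$

By (7), success requires the output to satisfy $\|2U-\bar\Theta\|\le\sqrt{2\varepsilon}$. This confines $\sum_iZ_i=(M/q)\bar\Theta$ to a ball of radius $(M/q)\sqrt{2\varepsilon}$ determined by $\Pi$. The success probability is therefore at most
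$$\Big(\frac{4eM\varepsilon}{qr^2}\Big)^{p/2}\sum_\Pi\mathbb P(\Pi)^{1-1/m}\le\Big(\frac{4eM\varepsilon}{qr^2}\Big)^{p/2}2^{qT},$$
by Hölder's inequality. Averaging over the coins and using $\frac12\ge4^{-p/2}$ gives
$$T\ge\frac p{2q}\log_2\frac{qr^2}{16eM\varepsilon}.\tag{9}$$

With $q=M$ and $r=\frac1{12}$, this is $T=\Omega((d/M)\log(1/\varepsilon))$ for small $\varepsilon_0$. In particular $T\ge1$. Next take $r=\zeta/4$ and put $y=\zeta^2/(256eM\varepsilon)$.

- If $y\ge2$, then $q=1$ in (9) gives $T\ge\frac p2\log_2y$.
- If $2/M\le y<2$, then $q=\lceil2/y\rceil\le\min\{M,4/y\}$ gives $T\ge py/8$.
- If $y<2/M$, then $dy<2d/M=O(T)$ by the first bound.

In each case $T=\Omega\big(d\log(1+\zeta^2/(M\varepsilon))\big)$.

**The term $\log(1/\varepsilon)$.** Give all agents the same matrix, whose only nonzero entry is
$$\Theta_{11}=\vartheta=\tfrac1{12}\sum_{i\ge1}2s_i3^{-i},$$
with independent fair digits $s_i\in\{0,1\}$. Let $l=\lceil\log_3(4/\omega)\rceil$.

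For a queried gain $K$, take a point of this Cantor set nearest to $2U_{11}$. Let $j$ be the first digit at which that point differs from $\vartheta$. The two points are at least $3^{-j}/12$ apart, so
$$|2U_{11}-\vartheta|\ge3^{-j}/24.\tag{10}$$
If $K\in\mathcal B$, the oracle gives every agent the exact gradient for $\vartheta$ truncated to $j+l$ digits. Otherwise it returns zero. On $\mathcal B$, Lemma 6 bounds the error by $3^{-j-l}/4$, while $\|\nabla J(K)\|\ge3\|K-K^\star\|\ge3^{-j}/16$. The oracle is therefore admissible.

After each query, reveal the first $j+l$ digits to all parties. These digits determine the oracle's answer, and the unrevealed digits remain independent and fair. The first mismatch among unrevealed digits occurs after two digits on average. Each query thus reveals at most $l+2$ new digits in expectation.

Treat the output as one more query. Its index satisfies $\mathbb Ej\le(T+1)(l+2)$. By (7) and (10), success requires $j\ge\log_3\big(1/(24\sqrt{2\varepsilon})\big)$. Markov's inequality and $T\ge1$ give $T=\Omega(\log(1/\varepsilon)/(l+2))$. Averaging the three lower bounds completes the proof. ∎

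## VI. Conclusion

The stability and convergence guarantees of scalar federated LQR can be obtained without identical agents, a large fleet, a finite horizon or real-valued messages. For fixed conditioning and $\log\log(1/\varepsilon)=O(d)$, BitFedLQR is optimal jointly in dimension, fleet size, heterogeneity and accuracy.

Unlike ScalarFedLQR, it stores two extra vectors per agent. As in [1], the relative accuracy required of the oracle may call for more rollouts as the gradient shrinks. We do not claim that the dependence on $\kappa$ or the number of rollouts is optimal.

## Appendix: Technical Details

**Proof of Lemma 1.** The directional derivative is negative, so an initial piece of the segment lies in $\mathcal S_c$. Let $s\in(0,1]$ be maximal such that the segment up to $K-s\eta\hat g$ lies in $\mathcal S_c$. Taylor's theorem gives
$$J(K-s\eta\hat g)\le J(K)-s\eta\big(\langle g,\hat g\rangle-\tfrac{Ls\eta}2\|\hat g\|^2\big)<J(K)\le c.$$
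By continuity, $s=1$. In the special case, $\langle g,\hat g\rangle\ge(1-\beta)\|g\|^2$ and $\frac{L\eta}2\|\hat g\|^2\le\frac{1-\beta}2\|g\|^2$, which gives (2). ∎

**Proof of Lemma 2.** (a) There are $j+1+7\cdot4^j\le8\cdot4^j$ rounds. Minimality of $j$ gives $4^j\le\max\{1,\ 4\max_n\|w_n\|^2/(M\tau^2)\}$.

Let $Y=s\sqrt{\pi/2}\,\sigma v$ be one vector decoded from agent $n$. For $w\ne0$ we have $\mathbb E[\operatorname{sign}(v^\top w)v]=\sqrt{2/\pi}\,w/\|w\|$, so $\mathbb EY=w_n$. This also holds for $w_n=0$. Let $Y'$ be an independent copy of $Y$. By Jensen's inequality, symmetry and the convexity of $\cosh$,
$$\mathbb Ee^{\langle u,Y-w_n\rangle}\le\mathbb E\cosh\langle u,Y-Y'\rangle\le\mathbb E\cosh(2\langle u,Y\rangle)=e^{\pi s^2\|u\|^2}.$$
The equality holds because $\cosh$ is even, so $\sigma$ drops out. Averaging $7\cdot4^jM$ independent vectors gives the exponent $\pi\tau^2\|u\|^2/7\le\tau^2\|u\|^2/2$.

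(b) Rounding a vector of norm at most $s$ leaves an error of at most $s/2$. This proves the first claim by induction over the passes. The integer coordinates have $\ell_1$ norm at most $3d/2$. Written in unary with a sign bit and a stop bit each, they fit in $4d$ bits.

Put $x=r/(\sqrt Ma)$. Refresh takes at most $1+j+4dj$ rounds, where $j=0$ if $x\le1$ and $j\le1+\log_2x$ otherwise. By (a), the subsequent call to Mean takes $O(1+d_b\min\{x^2,1\})$ rounds. Both counts are $O(1+d_b\varphi(x))$. ∎

**Proof of Lemma 3.** Condition on the history at the start of block $b$. Let $\xi_0$ be the error of Mean in the recentering. Let $\xi_1,\dots,\xi_N$ be its errors in the queries of the block, set to zero for queries that do not occur.

After recentering, $\bar h=-\xi_0$. Query $l$ returns $\hat g=\tilde g_t-\bar h+\xi_l$, so the update changes $\bar h$ by $-\alpha\xi_l$. At query $l$, therefore,
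$$-\bar h=\xi_0+\alpha\sum_{1\le i<l}\xi_i,\qquad\hat g-\tilde g_t=\xi_0+\alpha\sum_{1\le i<l}\xi_i+\xi_l .$$
By Lemma 2(a) and successive conditioning, each right-hand side $Y$ satisfies $\mathbb Ee^{\langle u,Y\rangle}\le e^{\tau^2\|u\|^2}$. Integrating over $u\sim\mathcal N(0,I/(4\tau^2))$ gives $\mathbb Ee^{\|Y\|^2/(8\tau^2)}\le2^{d/2}$. Since $\gamma^2a^2=8\tau^2d_b$,
$$\mathbb P(\|Y\|>\gamma a)\le2^{d/2}e^{-d_b}\le\frac{\delta}{4Nb^2}.$$
There are $2N$ such vectors per block, and $\sum_b\delta/(2b^2)<\delta$. ∎

**Proof of Lemma 4.** Let $J^\circ$ be the nominal cost. If $K\in\mathcal S_c$, some agent has $J^{(n)}(K)\le c$. Its value matrix satisfies $\|P\|_2\le c/\lambda_{\min}(\Sigma_0)$ and
$$P=Q+K^\top RK+(A^{(n)}-B^{(n)}K)^\top P(A^{(n)}-B^{(n)}K).$$
This bounds $\|K\|$ independently of $M$. For small $\bar\epsilon$ it follows that
$$P\succeq\tfrac12(Q+K^\top RK)+(A-BK)^\top P(A-BK).$$
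Hence $K$ stabilizes the nominal pair and $J^\circ(K)\le2c$. So $\mathcal S_c$ lies in the fixed compact set $\mathcal K=\{J^\circ\le2c\}$.

The cost is jointly analytic in $(A,B,K)$ wherever the closed loop is stable. For small $\bar\epsilon$, every $J^{(n)}$ is therefore within a fixed multiple of $\epsilon$ of $J^\circ$ on $\mathcal K$, together with its first two derivatives. This proves all claims except the PL condition.

The nominal cost has a single stationary point, and its Hessian there is positive definite [2], [3]. Choose a ball $\mathcal U\subset\mathcal K$ around that point and $m_1,m_2>0$ such that $\nabla^2J^\circ\succeq2m_1I$ on $\mathcal U$ and $\|\nabla J^\circ\|\ge2m_2$ on $\mathcal K\setminus\mathcal U$. For small $\bar\epsilon$, the cost $J$ obeys the same bounds with $m_1$ and $m_2$. Its minimizer is stationary and so lies in $\mathcal U$. The PL condition then holds on $\mathcal U$ with constant $m_1$, by strong convexity, and on $\mathcal S_c\setminus\mathcal U$ with constant $m_2^2/(2c)$. ∎

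**Proof of Lemma 5.** Fix an epoch with scale $a$. In this proof the subscript $i=0,\dots,I-1$ refers to its $i$-th query, and $G_i$ is the norm of $\nabla J$ at that query.

By (3) and (5), $G_0\lesssim a$ and $G_{I-1}\lesssim a$. The PL condition and monotonicity give $J-J^\star\lesssim a^2/\mu$ throughout the epoch. Summing (2) and using (4),
$$I\lesssim\kappa,\qquad\sum_iG_i^2\lesssim\kappa a^2.\tag{11}$$
Since $\theta\le\kappa$, the number of blocks is $\lceil I/N\rceil\lesssim1+\theta\lesssim\kappa$, and $N\le2\kappa/\max\{1,\theta\}$.

*Step 1: cost of the queries.* Fix an agent $n$. Write $\tilde g_{i,n}-\tilde g_i=\Delta_i+f_i$, where $\Delta_i$ is the value of $D_n$ at the current gain and $\|f_i\|\le\nu G_i$. The centered correction $h_i^\circ=h_{i,n}-\bar h_i$ is unaffected by recentering. It obeys
$$h_0^\circ=\Delta_0+f_0,\qquad h^\circ_{i+1}=(1-\alpha)h_i^\circ+\alpha(\Delta_i+f_i).\tag{12}$$
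Solving this recursion,
$$\Delta_i-h_i^\circ=-(1-\alpha)^if_0+\sum_{j<i}(1-\alpha)^{i-1-j}(\Delta_{j+1}-\Delta_j-\alpha f_j).$$
Each update segment lies in $\mathcal S_c$, so $\|\Delta_{j+1}-\Delta_j\|\le\lambda\eta\|\hat g_j\|\le2\alpha(1+\nu)G_j$.

Let $W_i=\max_n\|\tilde g_{i,n}-h_{i,n}\|$. We have $\tilde g_{i,n}-h_{i,n}=(\tilde g_i-\bar h_i)+f_i+(\Delta_i-h_i^\circ)$, and so
$$W_i\le a+(2+\nu)G_i+\nu G_0+3(1+\nu)\sum_{j<i}\alpha(1-\alpha)^{i-1-j}G_j .$$
The kernel $\alpha(1-\alpha)^j$ has sum at most one. Young's convolution inequality and (11) give
$$\sum_iW_i^2\lesssim(1+\nu)^2\kappa a^2.\tag{13}$$
By Lemma 2(a), the queries take $O\big(\kappa+d'(1+\alpha^2N)(1+\nu)^2\kappa/M\big)$ rounds. This is $O(\kappa+d'X)$, because
$$\frac{\alpha^2N(1+\nu)^2\kappa}M=\frac{\theta^2N}\kappa\le2\min\{\theta,\theta^2\}.$$

*Step 2: size of the corrections.* We use the standard path-length argument (see [19]). Along the gradient flow, the PL condition gives $\frac{d}{ds}\sqrt{J-J^\star}\le-\sqrt{\mu/2}\,\|\nabla J\|$. The flow from $K\in\mathcal S_c$ therefore stays in $\mathcal S_c$ and converges to a minimizer along a path of length at most $\sqrt{2(J(K)-J^\star)/\mu}$. Hence $\|\Delta_i\|\le\zeta+O(\lambda a/\mu)$.

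Just before a recentering, $\|\bar h\|\lesssim a$. For $i=0$ this holds because $\bar h=\tilde g_0$. For $i>0$, the preceding update set $\bar h$ to $(1-\alpha)\bar h_{i-1}+\alpha(\tilde g_{i-1}-\hat g_{i-1})$, and Lemma 3 applies. Since $\|\bar h\|\le\gamma a$ just after the recentering, we also get $\|\hat h\|\lesssim a$.

By (12), $h_i^\circ$ is a convex combination of the vectors $\Delta_j+f_j$. By (11), $\|f_j\|\lesssim\nu\sqrt\kappa\,a$. So, just before every recentering,
$$\frac{\max_n\|h_n\|}{\sqrt M\,a}\le z_k+\chi,\qquad\chi:=C_1\Big(\theta+(1+\nu)\sqrt{\kappa/M}\Big),\tag{14}$$
where $C_1\ge1$ depends only on $\omega$ and $\beta$.

*Step 3: cost of the recenterings.* By Lemma 2(b), it remains to bound the sum $\Phi_k$ of $\varphi(r/(\sqrt Ma))$ over the recenterings of the epoch. For $x,y\ge0$,
$$\varphi(x)\le\min\{x,x^2\},\qquad\varphi(x+y)\le2\varphi(x)+2\varphi(y).$$
In particular $\varphi(\chi)\lesssim X$.

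Suppose first that $z_k+\chi\le1$. The same then holds in all earlier epochs. By (14) and induction, Refresh makes no pass up to the end of epoch $k$, so $H_n=0$. Also $\theta\le1$, so the epoch has $O(1)$ blocks. Thus $\Phi_k\lesssim\varphi(z_k+\chi)\lesssim\min\{1,z_k^2\}+X$.

Suppose now that $z_k+\chi>1$. Then $z_k>\frac12$ or $\chi>\frac12$, so
$$1\lesssim\min\{1,z_k^2\}+X.\tag{15}$$
The first recentering of the whole run has $H_n=0$ and contributes $O(\varphi(z_0)+X)$, by (14). Consider any other recentering. The previous Refresh left $\|h_n-H_n\|\le2\sqrt Ma$, and since then $h_n$ has changed in at most three ways.

- The vector $\hat h$ was subtracted, and its norm is $O(a)$.
- Each update moved $h_n$ by at most $\alpha(W_i+2G_i)$. By Cauchy–Schwarz, (11) and (13), these amounts sum over this epoch and the previous one to $O(\alpha(1+\nu)\kappa a)=O(\theta\sqrt Ma)$. Each is charged to only one recentering.
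- At the start of the epoch, the reset moved $h_n$ by at most the last $W_i$ of the previous epoch. By (13) this is $O((1+\nu)\sqrt\kappa\,a)$.

Apply $\varphi(x)\le x$ to the updates and $\varphi(x)\le x^2$ to the reset. The $O(1+\theta)$ recenterings then contribute
$$O\big(1+\theta+(1+\nu)^2\kappa/M\big)=O(1+X).$$
By (15), this is $O(\min\{1,z_k^2\}+X)$. Adding the cost from Step 1 proves the lemma. ∎

**Proof of Lemma 6.** Put $Y_n=[\Theta_n,\ 0]-K$. The upper block of the state vanishes from time one on. The lower block at time $s\ge1$ is $(-V)^{s-1}Y_nx_0$, and the input at that time is $(-V)^sY_nx_0$. So $K$ is stabilizing exactly when $V$ is Schur stable, and then
$$J^{(n)}(K)=n_x+\|K\|^2+\|Y_n\|^2+\psi(Y_n),\qquad\psi(Y_n)=2\sum_{j\ge1}\|V^jY_n\|^2 .$$
Here $\psi$ is a function of $Y_n$ alone, because $-V$ is a block of $Y_n$.

The average of the quadratic parts is a constant plus $2\|K-K^\star\|^2$. The function $\psi$ is nonnegative, and it vanishes together with its gradient when $V=0$. This proves (7) and gives $\nabla J^{(n)}(K^\star)=[2(\bar\Theta-\Theta_n),\ 0]$. Also $J(0)-J^\star=2\|K^\star\|^2$, so every $K\in\mathcal S_c$ has $\|K\|\le2\|K^\star\|\le\frac1{12}$.

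On $\mathcal B$ we have $\|Y_n\|\le\frac16$. The term $\|V^jY_n\|^2$ is the diagonal of a $(2j+2)$-linear form in $Y_n$. That form has norm at most one, since the Frobenius norm is submultiplicative. Therefore
$$\|\nabla^2\psi\|\le2\sum_{j\ge1}(2j+2)(2j+1)\,36^{-j}<1 .$$
The quadratic part has Hessian $4I$, which gives $3I\preceq\nabla^2J^{(n)}\preceq5I$. Finally, $\nabla J^{(n)}(K)=2K-2Y_n-\nabla\psi(Y_n)$ is $3$-Lipschitz in $\Theta_n$. ∎
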